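\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\KL}{KL}

\title{A Computational Phase Transition for\\ Learning Mixed Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of an Ising model with bounded degree and bounded weights can be learned in polynomial time from logarithmically many samples. The same is true of a sparse, well-conditioned Gaussian model. We show that this fails in the pairwise mixed model of Lee and Hastie, which combines the two, and we locate the point at which it fails.

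Let $b$ bound the absolute off-diagonal row sums of the continuous precision matrix, relative to its diagonal. For $b\le1$, node-wise regression recovers the graph in polynomial time with no irrepresentable condition. For every $b>1$, recovering the graph is NP-hard, even when the degree, the weights and the condition number are bounded, every variable is observed, and maximum likelihood succeeds with polynomially many samples. Under a standard cryptographic assumption, the problem remains hard when the Fisher information is bounded below by an inverse polynomial.
\end{abstract}

\section{Introduction}

The mixed graphical model of \cite{leehastie} describes continuous and discrete variables with a single graph. Its likelihood is convex but hard to evaluate, so in practice it is replaced by the pseudolikelihood or by one regression per node. The thesis \cite{lee} proves edge selection consistency for both the penalized likelihood and the penalized pseudolikelihood, assuming restricted strong convexity and an irrepresentable condition. It points out that the constants differ for the two estimators, and that for the pseudolikelihood the assumptions concern sample quantities.

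This leaves a basic question open. If the likelihood can find the graph, can some tractable method find it too?

For each of the two pure models, with bounded degree and bounded parameters, the answer is now known to be yes, and no irrepresentable condition is needed. One would expect the same for the mixed model, whose conditional distributions are the same linear and logistic regressions. We show that the answer depends on whether the precision matrix $B$ of the continuous variables is diagonally dominant. Write $N$ for the number of variables, and suppose $\sum_{t\ne s}|\beta_{st}|\le b\beta_{ss}$ for the entries of $B$. Our results are the following.
\begin{itemize}
\item For $b<1$, node-wise regression recovers the graph from $O(\log N)$ samples. For $b=1$ it does so from $N^{O(1)}$ samples, and a power of $N$ is necessary.
\item For every $b>1$, no polynomial-time algorithm recovers all the graphs that maximum likelihood recovers from polynomially many samples, unless $\mathrm{NP}=\mathrm{RP}$.
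\item Hardness persists under an inverse-polynomial strong convexity assumption on the likelihood, if the Diffie--Hellman decision problem is hard in bilinear groups.
\end{itemize}
To our knowledge, these are the first superpolynomial gaps between statistical and computational complexity for structure learning in a fully observed pairwise graphical model.

The threshold has a simple explanation. Arrange Gaussian variables in a $D$-ary tree, with each one equal to $\gamma$ times the sum of its children plus noise. The precision matrix is well conditioned if $\gamma\sqrt D$ is small. However, a bias shared by the leaves is multiplied by $\gamma D$ at each level, and $\gamma D$ is essentially $b$. Discrete variables at low temperature can supply such a shared bias, with a sign that responds to the rest of the model. When $b>1$, the two types of variables together produce interactions of unbounded strength from edges of bounded strength.

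\subsection{Related Work}

Consistency results for mixed models under incoherence-type conditions are given in \cite{lee,chen,yang}. For Ising models, \cite{bresler} showed that bounded degree and bounded weights suffice for efficient learning at every temperature, and \cite{vuffray,klivans,wu} obtained nearly optimal sample sizes. For Gaussian models with bounded parameters and condition number, the corresponding result follows from \cite{cai}. Our positive result adapts the argument of \cite{klivans,wu}. The matching lower bound uses a nearly deterministic spin, in the spirit of \cite{santhanam}.

The known computational lower bounds concern different problems. They involve hidden variables \cite{bogdanov,bkm}, higher-order interactions \cite{bgs1,klivans}, or an estimator that sees only the sufficient statistics \cite{bgs2,montanari}. For ill-conditioned Gaussian models, \cite{kelner} give evidence for a quadratic gap in sample size. A computational phase transition for learning to sample from an Ising model is studied in \cite{risteski}. The statistical cost of avoiding the partition function is related to isoperimetry in \cite{koehler}.

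The closest earlier result is that of \cite{bezakova}, who prove hardness of identity testing for Ising models with large total interaction per node. Like them, we use the fact that the weight of configurations absent from the sample can be hard to compute. In their regime the graph is in general not learnable from polynomially many samples by any method. We need models in which every edge is statistically identifiable, and all degrees and weights must stay bounded.

Several ingredients of the construction are borrowed. Low-temperature phases are used as logical variables in \cite{sly}. Summing out auxiliary units to create higher-order interactions is familiar from restricted Boltzmann machines \cite{bkm}. Splitting each wire of a circuit into random shares comes from \cite{isw}. Hiding the dimension of a subspace in a bilinear group is a technique from leakage-resilient cryptography \cite{bkkv}.

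\subsection{Outline}

Section \ref{sec:model} defines the model and states the main theorem. Section \ref{sec:est} gives the guarantees for maximum likelihood and node-wise regression. Section \ref{sec:circuit} shows how to encode a Boolean circuit in a mixed model when $b>1$, and Section \ref{sec:np} uses this to prove NP-hardness. Section \ref{sec:ext} treats strongly convex likelihoods and the pseudolikelihood. Two proofs are deferred to the Appendix.

\section{Mixed Graphical Model}\label{sec:model}

Let $x\in\mathbb R^p$ and $y\in\{\pm1\}^q$, with $N=p+q\ge3$. We call the binary variables \emph{spins}. The mixed model has density proportional to
\begin{equation}\label{eq:model}
\exp\Big(-\tfrac12x^TBx+\alpha^Tx+x^T\rho y+\sum_{i<j}\phi_{ij}y_iy_j+\sum_j\phi_{jj}y_j\Big)=\exp\ip{\Theta}{T(x,y)},
\end{equation}
where $B=(\beta_{st})$ is positive definite. The vector $\Theta$ lists all the parameters and $T$ lists the sufficient statistics. The edges of the graph are the nonzero $\beta_{st}$ with $s\ne t$, the nonzero $\rho_{sj}$, and the nonzero $\phi_{ij}$ with $i\ne j$.

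\begin{definition}
Fix constants $\Delta$, $L$ and $0<\kappa\le1$. For $b\ge0$, the class $\cM_N(b)$ consists of the models on $N$ variables such that
\begin{enumerate}
\item the graph has maximum degree at most $\Delta$;
\item $\|\Theta\|_\infty\le L$, and every edge has absolute weight at least $\kappa$;
\item $\frac12I\preceq B\preceq2I$;
\item $\sum_{t\ne s}|\beta_{st}|\le b\beta_{ss}$ for every $s$.
\end{enumerate}
\end{definition}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\Delta,L,\kappa$, and on $b$ when $b>1$. A learning algorithm may draw as many independent samples as its running time permits. It reads continuous observations to polynomially many bits.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item Let $b\le1$. For all $\Delta,L,\kappa$, a polynomial-time algorithm recovers the graph of every model in $\cM_N(b)$ with probability at least $1-1/N$. For fixed $b<1$ it uses $O(\log N)$ samples.
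\item Let $b>1$. There are constants $\Delta,L,\kappa,A$ with the following property. Consider the models in $\cM_N(b)$ whose graph is recovered by thresholded maximum likelihood from $N^A$ samples with probability at least $1-1/N$. If a randomized polynomial-time algorithm recovers the graph of each of these models with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

Part 1 is Theorem \ref{thm:nodewise}. Part 2 follows from Theorem \ref{thm:np} and Proposition \ref{prop:mle}.

We record two consequences of the definition. Given the spins,
\[
x\mid y\sim\mathcal N\big(B^{-1}(\alpha+\rho y),\,B^{-1}\big).
\]
Let $\Gamma=1+\|B^{-1}\|_\infty$, where the norm is the largest absolute row sum. Then $|\E[x_s\mid y]|\le C\Gamma$ and $\Var(x_s\mid y)\le2$. Since $\Gamma\le1+2\sqrt N$ and $T$ has $O(N^2)$ coordinates,
\begin{equation}\label{eq:moment}
\E\big[\,|\ip uT|^3\mid y\,\big]^{1/3}\le CN^3\|u\|_\infty\qquad\text{for all $u$ and $y$.}
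\end{equation}
Diagonal dominance gives a much better bound on $\Gamma$.

\begin{lemma}\label{lem:gamma}
If $b\le1$, then $\Gamma\le C\min\{(1-b)^{-1},\log N\}$.
\end{lemma}
\begin{proof}
Write $B^{-1}=\frac12\sum_{k\ge0}R^k$ with $R=I-B/2$. The spectral norm of $R$ is at most $3/4$. Its $s$th absolute row sum is at most $1-(1-b)\beta_{ss}/2\le1-(1-b)/4$. Hence
\[
\|R^k\|_\infty\le\min\big\{(1-(1-b)/4)^k,\ \sqrt N(3/4)^k\big\},
\]
and summing over $k$ gives the result.
\end{proof}

\section{Parameter Estimation}\label{sec:est}

\subsection{Maximum likelihood}

\emph{Thresholded maximum likelihood} maximizes the likelihood over all parameters in \eqref{eq:model} and keeps the edges whose estimates exceed $\kappa/2$ in absolute value. Its sample size is governed by the \emph{separation}
\[
\delta(\Theta)=\inf_{\|u\|_\infty\ge\kappa/3}\KL(P_\Theta\,\|\,P_{\Theta+u}).
\]
With $f=\ip uT$, we have
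\begin{equation}\label{eq:kl}
\KL(P_\Theta\,\|\,P_{\Theta+u})=\log\E_\Theta\exp(f-\E_\Theta f),
\end{equation}
which we take to be $+\infty$ when $\Theta+u$ is not a valid parameter. This function of $u$ is convex and lower semicontinuous, and it is minimized at $0$. The infimum may therefore be taken over $\|u\|_\infty=\kappa/3$.

\begin{proposition}\label{prop:mle}
Let $\Theta\in\cM_N(b)$. With $n\ge CN^8/\delta(\Theta)^2$ samples, thresholded maximum likelihood recovers the graph with probability at least $1-1/N$.
\end{proposition}
\begin{proof}
Let $\bar T$ be the sample mean of $T$. Moving from $\Theta$ to $\Theta+u$ changes the average negative log-likelihood by
\[
\KL(P_\Theta\,\|\,P_{\Theta+u})-\ip u{\bar T-\E T}.
\]
Each coordinate of $T$ has standard deviation at most $CN$, so $\E\|\bar T-\E T\|_1\le CN^3/\sqrt n$. By Markov's inequality, with probability at least $1-1/N$ the change is positive for all $u$ with $\|u\|_\infty=\kappa/3$. By convexity, the estimator then exists and is within $\kappa/3$ of $\Theta$ in every coordinate.
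\end{proof}

Conversely, by Pinsker's inequality, of order $1/\delta(\Theta)$ samples are needed to distinguish $\Theta$ from every parameter at distance $\kappa/3$. So an inverse-polynomial separation says exactly that the parameters are statistically learnable to that accuracy. The next lemma bounds the divergence in directions of positive variance.

\begin{lemma}\label{lem:varkl}
If $\|u\|_\infty\le1$ and $\Var_\Theta\ip uT\ge v$, where $0<v\le1$, then $\KL(P_\Theta\,\|\,P_{\Theta+u})\ge cv^3N^{-18}$.
\end{lemma}
\begin{proof}
Let $g=f-\E f$. By \eqref{eq:moment}, $\E|g|^3\le M:=CN^9$. Put $\lambda=v/M\le1$. The inequality $e^w\ge1+w+w^2/2+w^3/6$ gives $\E e^{\lambda g}\ge1+\lambda^2v/3$. Hence $\log\E e^g\ge\log\E e^{\lambda g}\ge\lambda^2v/4$.
\end{proof}

\subsection{Node-wise regression}

For each node, let $z$ be the vector of the other variables together with a constant $1$. Over the ball $\|w\|_1\le2(\Delta+1)L$, minimize the sample average of
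\[
(x_s-\ip wz)^2\qquad\text{or}\qquad\log\cosh\ip wz-y_j\ip wz,
\]
according to the type of the node. Select the variables whose coefficients exceed $\kappa/4$ in absolute value.

\begin{theorem}\label{thm:nodewise}
With $n\ge e^{C\Gamma}\log N$ samples, this procedure recovers the graph with probability at least $1-1/N$. It is enough to solve each convex program to accuracy $e^{-C\Gamma}$. In particular, for $b\le1$ the procedure runs in polynomial time and needs
\[
n=\exp\big(C\min\{(1-b)^{-1},\log N\}\big)\log N
\]
samples.
\end{theorem}

The proof is in Appendix \ref{app:nodewise}. The exponent has the right order, regardless of computation.

\begin{proposition}\label{prop:lower}
Let $\Delta\ge66$, $L\ge1$, $\kappa\le1/130$ and $b\ge1/2$. For large $N$, any procedure that recovers every graph in $\cM_N(b)$ with probability $2/3$ needs $\exp(c\min\{(1-b)^{-1},\log N\})$ samples if $b\le1$, and $\exp(N^c)$ samples if $b>1$.
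\end{proposition}
\begin{proof}
We may assume $b\le2$. Take a ball of radius $H=\lfloor c\log N\rfloor$ about a root $o$ in the $65$-regular tree, with adjacency matrix $W$. Set $B=I-bW/65$ and $\alpha=\mathbf 1$. Since $\|W\|_2\le16$, the eigenvalues of $B$ lie in $[1/2,3/2]$. Counting walks from the root gives
\[
m:=(B^{-1}\mathbf 1)_o\ge\sum_{k=0}^Hb^k.
\]
Join a spin $y_1$ to $x_o$ with weight $1$, so that $\Pp(y_1=-1)\le e^{-2m}$. Add a second spin through the term $y_2$ in one model and through the term $y_1y_2$ in another. Pad both with isolated variables. The two graphs differ. The models have the same marginal for $(x,y_1)$ and agree given $y_1=1$, so their total variation distance is at most $e^{-2m}$. Distinguishing them takes at least $e^{2m}/3$ samples.
\end{proof}

Thus for $b>1$ some graphs cannot be learned from polynomially many samples. The rest of the paper concerns the graphs that can.

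\section{Encoding Circuits in a Mixed Model}\label{sec:circuit}

Fix $b>1$. The main tool is the following lemma, which builds strong higher-order interactions from bounded pairwise ones. For a set $S$ of spins, write $y^S=\prod_{i\in S}y_i$.

\begin{lemma}\label{lem:sim}
There are $\Delta,L$ and $\kappa\le1/4$, depending only on $b$, with the following property. Take $m$ spins, called \emph{hubs}, and signed monomials $\tau_iy^{S_i}$ in them, with $\tau_i=\pm1$ and $1\le|S_i|\le16$. Suppose each hub occurs in at most $16$ monomials. For any $K_0\ge1$, one can add $\mathrm{poly}(m,K_0)$ variables, in polynomial time, to obtain a model in $\cM_N(b)$ such that
\begin{enumerate}
\item no two hubs are adjacent, and the hubs have degree less than $\Delta$;
\item the marginal law of the hubs is proportional to $\exp(K\sum_i\tau_iy^{S_i})$ for some $K\ge K_0$;
\item given the hubs, the other variables can be sampled in polynomial time;
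\item given all other spins, each non-hub spin takes either value with probability at least $c$.
\end{enumerate}
\end{lemma}

Here and below, sampling is to the precision read by the learner, with exponentially small error in total variation. We first use the lemma to encode circuits and then prove it.

Let $\cC(t,z)$ be a Boolean circuit with inputs $t\in\{\pm1\}^d$ and a bit string $z$, and suppose it accepts at least one input. Let $|\cC|$ be its number of wires. Let $\phi\in\mathbb R^d$, with each $\phi_i=0$ or $1/4\le|\phi_i|\le1$, and define the probability distribution
\[
\pi_\phi(t,z)\propto\exp\ip\phi t\;\mathbf 1[\cC\text{ accepts }(t,z)].
\]

\begin{proposition}\label{prop:circuit}
There is a model $\Theta(\cC,\phi)\in\cM_N(b)$, with $|\cC|\le N\le\mathrm{poly}(|\cC|)$, containing $d$ disjoint pairs of spins $(a_i,a_i')$ with edge parameters $\phi_i$. We call these pairs \emph{probes}. There is an event $\cG$, determined by the spins, such that
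\begin{enumerate}
\item $\Pp(\cG)\ge1-e^{-|\cC|}$;
\item on $\cG$ the spins determine an accepted input $(t,z)$ with $t_i=a_ia_i'$, and given $\cG$ this input has law $\pi_\phi$;
\item given $\cG$ and $(t,z)$, the law $Q(\cdot\mid t,z)$ of all the variables does not depend on $\phi$ and can be sampled in polynomial time from $\cC,t,z$.
\end{enumerate}
\end{proposition}
\begin{proof}
Rewrite the circuit with AND gates on two distinct wires, NOT gates and copy gates, so that each wire feeds at most two gates. Represent true by $+1$. For each wire introduce five hubs, called its \emph{shares}, and define the value of the wire to be their product. The probe spins are also hubs.

We impose one constraint for each gate, each probe and the output. In terms of wire values $w,w_1,w_2$, the constraint polynomials are as follows.
\begin{itemize}
\item For $w=w_1\wedge w_2$, use $w(w_1+w_2+w_1w_2-1)$.
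\item For a copy or NOT gate, use $\pm ww_1$.
\item For the input wire $w$ that carries $t_i$, use $a_ia_i'w$.
\item For the output wire, use $w$.
\end{itemize}
Each polynomial equals its maximum when the constraint holds, and is at least $2$ smaller otherwise. In terms of hubs, each is a sum of signed monomials of degree at most $15$, and each hub occurs in at most $9$ monomials.

Apply Lemma \ref{lem:sim} with $K_0=2m$, where $m\ge|\cC|$ is the number of hubs, and then add the edges $\phi_ia_ia_i'$. These edges multiply the marginal law of the hubs by $\exp(\sum_i\phi_ia_ia_i')$, and they leave the conditional law of the other variables unchanged.

Let $\cG$ be the event that all constraints hold. Comparing each violating configuration with one satisfying configuration gives $\Pp(\cG^c)\le2^me^{m-2K}\le e^{-m}$. On $\cG$ the input determines every wire value, and every accepted input corresponds to the same number of hub configurations. This proves the second claim.

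To sample from $Q(\cdot\mid t,z)$, evaluate the circuit and draw the shares uniformly subject to their products. Draw each $a_i$ uniformly and set $a_i'=a_it_i$. Then draw the remaining variables given the hubs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Fix $1<b_0<b_1<\min(b,2)$ and an integer $D\ge64$ with $b_1+6/D\le b$.

\emph{The gadget.} Take a $D$-ary tree of depth $H$ with root $o$, and place a spin $\sigma_v$ and a Gaussian variable $x_v$ at each vertex. For an integer $s$ with $|s|\le16$, give these variables the weight
\begin{equation}\label{eq:gadget}
\exp\Big(J\sum_{v\sim v'}\sigma_v\sigma_{v'}-\frac12\sum_{v\text{ leaf}}(x_v-\sigma_v)^2-\frac12\sum_{v\text{ internal}}\Big(x_v-\gamma\sum_{v'\text{ child of }v}x_{v'}\Big)^2+sx_o\Big).
\end{equation}
The constant $J\ge1$ and the number $\gamma\in[b_0/D,b_1/D]$ are chosen below. The input $s$ will be a signed sum of hubs and constants.

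The precision matrix is $(I-W)^T(I-W)$, where $W$ has entry $\gamma$ from each vertex to each of its children. The rows of $W$ have disjoint supports, so $\|W\|_2=\gamma\sqrt D\le1/4$. The eigenvalues of the precision matrix therefore lie in $[1/2,2]$. Its diagonal entries are $1$ or $1+\gamma^2$. Its other nonzero entries are $-\gamma$ between parent and child and $\gamma^2$ between siblings. Each absolute off-diagonal row sum is at most
\[
(D+1)\gamma+(D-1)\gamma^2\le b_1+6/D\le b.
\]

Let $M$ be the sum of the leaf spins and let $h=\gamma^H$. When $s=0$, the spins follow the zero-field Ising model on the tree, and $x_o\mid\sigma\sim\mathcal N(hM,\nu)$ for a number $\nu$ that does not depend on $\sigma$. Define
\[
F(\lambda)=\log\E e^{\lambda M}
\]
under that Ising model. The total weight of \eqref{eq:gadget} is then a constant times $e^{G(s)}$, where
\[
G(s)=F(hs)+\nu s^2/2.
\]
Given $s$, the spins form an Ising model on the tree with field $hs$ at the leaves, and $x$ is Gaussian given the spins. Both can be sampled in time polynomial in $D^H$. Each spin has local field at most $(D+1)J+16$.

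\emph{Choice of $\gamma$.} We find a scale on which $F$ is almost a multiple of the absolute value. Let $\omega=\tanh J$, and take $J$ large enough that
\[
b_0\omega>1\qquad\text{and}\qquad\omega^{-\log16/\log(b_1/b_0)}<1+2^{-21}.
\]
The function $F$ is even and convex with $F(0)=0$, so $F(\lambda)/\lambda$ is nondecreasing for $\lambda>0$. It is at most $D^H$. Since $\E[M\mid\sigma_o=1]=(D\omega)^H$, Jensen's inequality gives $F(\lambda)\ge\lambda(D\omega)^H-\log2$. For large $H$, it follows that
\begin{equation}\label{eq:F}
\tfrac12(D\omega)^H\le F(\lambda)/\lambda\le D^H\qquad\text{for }\lambda\ge(b_0/D)^H.
\end{equation}
The interval $[(b_0/D)^H,(b_1/D)^H]$ contains $k=\lfloor H\log(b_1/b_0)/\log16\rfloor$ consecutive intervals of the form $[h,16h]$. By \eqref{eq:F}, over one of them $F(\lambda)/\lambda$ grows by a factor of at most $(2\omega^{-H})^{1/k}$. This is less than $1+2^{-21}$ for large $H$. We can evaluate $F$ by recursion on the tree, so in time polynomial in $D^H$ we find an $h$ in the interval with
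\begin{equation}\label{eq:abs}
\big|F(hs)-|s|F(h)\big|\le2^{-16}F(h)\qquad\text{for all integers }|s|\le16.
\end{equation}
Set $\gamma=h^{1/H}$. By \eqref{eq:F}, $F(h)\ge\frac12(b_0\omega)^H$. This exceeds $K_0$ for some $H=O(1+\log K_0)$, so the gadget has $\mathrm{poly}(K_0)$ variables.

\emph{One monomial.} Given $\tau y^S$, pad the hubs in $S$ with constants $+1$ to form a vector $\tilde y\in\{\pm1\}^{16}$. For each $\epsilon\in\{\pm1\}^{16}$ with $\prod_i\epsilon_i=-\tau$, attach a separate gadget with input $s=\ip\epsilon{\tilde y}$. The term $sx_o$ consists of edges of weight $\pm1$ and a node potential. Summing out these gadgets adds
\[
\sum_\epsilon\frac{1-\tau\prod_i\epsilon_i}2\,G(\ip\epsilon{\tilde y})=\text{constant}+K\tau y^S
\]
to the log-weight of the hubs, where
\[
K=-\frac12\sum_\epsilon\Big(\prod_i\epsilon_i\Big)G\Big(\sum_i\epsilon_i\Big).
\]
The quadratic part of $G$ contributes nothing to $K$. For even $s$, we have $|s+2|-2|s|+|s-2|=4\cdot\mathbf 1[s=0]$. Summing over the last two coordinates first gives
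\[
\sum_\epsilon\Big(\prod_i\epsilon_i\Big)\Big|\sum_i\epsilon_i\Big|=-4\binom{14}7.
\]
By \eqref{eq:abs}, $K\ge\big(2\binom{14}7-\frac12\big)F(h)\ge K_0$.

We do this for every monomial. The value of $K$ is the same for all of them, and the gadgets are independent given the hubs. The resulting model has all four properties, with $\Delta=2^{20}+2D$, $L=\max(J,16)$ and $\kappa=D^{-2}$.
\end{proof}

It remains to check that the encoding preserves identifiability. The constraints almost never fail, so an edge could be hidden if they implied a quadratic identity among the variables. The shares prevent this. The next lemma says that the only possible degeneracies are linear relations among the $t_i$. It is proved in Appendix \ref{app:nondeg}.

\begin{lemma}\label{lem:nondeg}
Let $\pi$ be a law on accepted inputs under which each pair $(t_i,t_j)$, $i\ne j$, takes each of its four values with probability at least $1/8$, and let $d\ge2$. Draw $(t,z)$ from $\pi$ and then the variables from $Q(\cdot\mid t,z)$. For any $u$, let $\varsigma=\sd\ip uT$, and let $u_1,\dots,u_d$ be the coordinates of $u$ on the probe edges. Then every other coordinate of $u$ is at most $N^C\varsigma$ in absolute value, and
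\[
\sd\Big(\sum_iu_it_i\Big)\le N^C\varsigma.
\]
\end{lemma}

\section{Application to Edge Recovery}\label{sec:np}

\begin{theorem}\label{thm:np}
For every $b>1$ there are $\Delta,L,\kappa,A$ such that the following holds. If a randomized polynomial-time algorithm recovers, with probability at least $2/3$, the graph of every $\Theta\in\cM_N(b)$ with $\delta(\Theta)\ge N^{-A}$, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

We write the solution of a formula into the edges, using one block of probes per bit. In typical samples the probes of each block sum to zero, so these samples can be generated without knowing the solution. A wrong weight on a block would make certain rare configurations dominant. The likelihood detects this through the partition function.

\begin{proof}
By the Valiant--Vazirani theorem \cite{vv}, it is enough to find, with constant probability, the satisfying assignment of a formula that has exactly one. Let $\psi$ be such a formula, with solution $w^\star\in\{0,1\}^\ell$. By adding variables that are forced to be zero, we may assume that $\ell$ is large and that $\psi$ has size polynomial in $\ell$.

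\emph{The model.} Let $k=\lceil4\ell/\kappa\rceil$. Divide $d=2k\ell$ inputs $t_i$ into $\ell$ blocks of size $2k$, and let $S_j$ be the sum over block $j$. The input $z$ encodes, uniquely, a mode, a vector $w\in\{0,1\}^\ell$ and an integer $v\ge0$. The circuit $\cC$ accepts in the following cases.
\begin{itemize}
\item In mode $0$, it accepts if every $S_j=0$, $w=0$ and $v<2^{3k}$.
\item In mode $(j,\epsilon)$, where $j\le\ell$ and $\epsilon=\pm1$, it accepts if $w$ satisfies $\psi$, $S_j=2k\epsilon$, the other block sums vanish, and
\[
v<\binom{2k}k2^{3k-\ell-2k\epsilon w_j}.
\]
\end{itemize}
This circuit can be built from $\psi$ in polynomial time. Set $\phi_i=w_j^\star\log2$ for $i$ in block $j$, and let $\Theta=\Theta(\cC,\phi)$. The probes in block $j$ are edges exactly when $w_j^\star=1$.

The total weight of mode $0$ under $\pi_\phi$, before normalization, is $\binom{2k}k^\ell2^{3k}$. The total weight of mode $(j,\epsilon)$ is
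\[
\binom{2k}k^{\ell-1}\cdot\binom{2k}k2^{3k-\ell-2k\epsilon w_j^\star}\cdot2^{2k\epsilon w_j^\star}=2^{-\ell}\binom{2k}k^\ell2^{3k}.
\]
Let $\cV$ and $\cE_{j,\epsilon}$ be the parts of $\cG$ with mode $0$ and mode $(j,\epsilon)$, respectively. Then
\begin{equation}\label{eq:modes}
\Pp(\cV)\ge1-(2\ell+1)2^{-\ell},\qquad\Pp(\cE_{j,\epsilon})=2^{-\ell}\,\Pp(\cV).
\end{equation}

\emph{The separation.} Let $\|u\|_\infty=\kappa/3$, $f=\ip uT$ and $\varsigma=\sd(f\mid\cV)$. Let $\bar u$ equal the block average $\bar u_j$ of $u$ on the probes of block $j$, and equal zero on all other coordinates.

Given $\cV$, the blocks of $t$ are independent and uniform on vectors with sum zero. Two coordinates in the same block have mean zero and correlation $-1/(2k-1)$. So Lemma \ref{lem:nondeg} applies, and
\[
\Var\Big(\sum_iu_it_i\Bigm|\cV\Big)=\frac{2k}{2k-1}\sum_j\sum_{i\in\text{block }j}(u_i-\bar u_j)^2.
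\]
It follows that $\|u-\bar u\|_\infty\le N^{C_1}\varsigma$ for a constant $C_1$.

Suppose first that $\varsigma\ge N^{-C_1-4}$. Then $\Var f\ge\Pp(\cV)\varsigma^2$, and Lemma \ref{lem:varkl} shows that the divergence \eqref{eq:kl} is at least $N^{-C}$.

Otherwise $\|u-\bar u\|_\infty\le N^{-4}$, so $|\bar u_j|\ge\kappa/4$ for some $j$. Let $\cE=\cE_{j,\epsilon}$, where $\epsilon$ is the sign of $\bar u_j$. By \eqref{eq:moment}, the conditional mean of $\ip{u-\bar u}T$ given the spins is at most $1$ in absolute value. The function $\ip{\bar u}T$ vanishes on $\cV$, equals $2k|\bar u_j|$ on $\cE$, and is bounded by $2k\ell$ everywhere. Using \eqref{eq:modes}, we get $\E f\le2$ and $\E[f\mid\cE]\ge k\kappa/2-1$. By Jensen's inequality,
\[
\log\E e^{f-\E f}\ge\log\Pp(\cE)+\E[f\mid\cE]-\E f\ge2\ell-(\ell+1)\log2-3\ge1.
\]
The two cases give $\delta(\Theta)\ge N^{-A}$ for a constant $A$.

\emph{The reduction.} Draw a uniform accepted input of mode $0$ and then draw from $Q(\cdot\mid t,z)$. This takes polynomial time, does not use $w^\star$, and produces a sample from $P_\Theta(\cdot\mid\cV)$. The learner uses $\mathrm{poly}(\ell)$ samples. By \eqref{eq:modes}, supplying these samples in place of samples from $P_\Theta$ changes its success probability by $o(1)$. It therefore outputs the graph of $\Theta$ with probability at least $2/3-o(1)$, and we read $w^\star$ from the probes.
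\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Strongly convex likelihoods}

In Theorem \ref{thm:np} the likelihood has very little curvature in some directions at the true parameter. One might hope that a strong convexity assumption, of the kind made in \cite{lee}, restores tractability. We show that an inverse-polynomial bound does not, even when it holds in every direction.

We use the symmetric external Diffie--Hellman (SXDH) assumption \cite{groth}. It states that one can efficiently generate groups $G_1,G_2,G_T$ of prime order $r\ge2^\lambda$, with generators and a nondegenerate bilinear map $e:G_1\times G_2\to G_T$, such that the decisional Diffie--Hellman problem is hard in both $G_1$ and $G_2$. Group elements have unique encodings. Membership, the group operations and $e$ are computable in time polynomial in $\lambda$.

For a vector $v$ over $\mathbb F_r$, let $[v]_i$ be the vector of corresponding powers of the generator of $G_i$. We need one standard consequence of the assumption \cite{naor}.
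\begin{quote}
$(\ast)$ For $i=1,2$ and $n$ polynomial in $\lambda$, no polynomial-time algorithm given $[v_1]_i,\dots,[v_n]_i$ can distinguish, with non-negligible advantage, independent uniform vectors $v_j\in\mathbb F_r^2$ from independent uniform multiples of a single uniform vector.
\end{quote}

\begin{theorem}\label{thm:crypto}
Assume SXDH. For every $b>1$ there are $\Delta,L,\kappa,A$ such that no randomized polynomial-time algorithm recovers, with probability at least $2/3$, the graph of every $\Theta\in\cM_N(b)$ whose Fisher information satisfies $\mathrm{Cov}_\Theta(T)\succeq N^{-A}I$.
\end{theorem}
\begin{proof}
Let $c_1,c_2\in\mathbb F_r^3$ have rank $1$ or $2$, and let $V=\{v:\ip v{c_1}=\ip v{c_2}=0\}$. Given $[c_1]_2$ and $[c_2]_2$, one can test whether $v\in V$ from $[v]_1$ by using $e$.

Choose an even integer $k\in[\log r,2\log r]$. Let $S$ be the sum of $d=2k$ inputs $t_i$. The circuit $\cC$ accepts in two cases:
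\begin{itemize}
\item $S=-k$, and $z$ encodes an integer in $[0,r)$;
\item $S=k$, and $z$ encodes $[v]_1$ for some $v\in V$.
\end{itemize}
If the rank is $2$, then $|V|=r$ and we set $\phi=0$. If the rank is $1$, then $|V|=r^2$ and we set every $\phi_i=-(\log r)/(2k)$, which lies in $[-1/2,-1/4]$. Thus the graph of $\Theta(\cC,\phi)$ determines the rank.

For either rank, $S=k$ and $S=-k$ are equally likely under $\pi_\phi$. Given $S$, the inputs $t$ and $z$ are independent and uniform. The $t_i$ have mean zero and common correlation $(k-2)/(4k-2)\in[0,1/4]$. So Lemma \ref{lem:nondeg} applies, and $\Var(\sum_iu_it_i\mid\cG)\ge\frac34\sum_iu_i^2$. Since $\Var f\ge\Pp(\cG)\Var(f\mid\cG)$, we obtain $\mathrm{Cov}_\Theta(T)\succeq N^{-A}I$.

By Proposition \ref{prop:circuit}, we can simulate $n$ samples from the model, with negligible error, from
\begin{equation}\label{eq:view}
[c_1]_2,\ [c_2]_2,\ [v_1]_1,\dots,[v_n]_1,\qquad v_j\text{ independent and uniform in }V.
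\end{equation}
The simulation does not need to know the rank. It remains to show that \eqref{eq:view} hides the rank for suitable random $c_1,c_2$. We ignore events of probability $O(1/r)$ and compare three experiments.
\begin{enumerate}
\item Draw a nonzero $v_0$ uniformly. Draw $c_1,c_2$ uniformly from the plane $v_0^\perp$, and let the $v_j$ be uniform multiples of $v_0$. This is \eqref{eq:view} with rank $2$.
\item Do the same, but let $c_1,c_2$ be uniform multiples of one uniform vector $c_0\in v_0^\perp$. By $(\ast)$ in $G_2$, applied in a basis of $v_0^\perp$, this is indistinguishable from the first experiment.
\item In the second experiment, $(c_0,v_0)$ is a uniform pair of nonzero orthogonal vectors. So we may draw $c_0$ first and then draw $v_0$ uniformly from $c_0^\perp$. Now replace the $v_j$ by independent uniform vectors in $c_0^\perp$. By $(\ast)$ in $G_1$, this is indistinguishable from the second experiment. It is \eqref{eq:view} with rank $1$.
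\end{enumerate}
A successful learner would distinguish the first and third experiments with advantage $1/3-o(1)$, which is a contradiction.
\end{proof}

By Lemma \ref{lem:varkl} and Proposition \ref{prop:mle}, maximum likelihood recovers every graph in Theorem \ref{thm:crypto} from polynomially many samples.

\subsection{Maximum likelihood versus pseudolikelihood}

The consistency theorem of \cite{lee} applies to both estimators, each with its own strong convexity constant. The curvatures of the two objectives can be very far apart. This statement needs no complexity assumption.

\begin{corollary}
For every $b>1$ there are models in $\cM_N(b)$, with $N$ arbitrarily large, such that the Hessian of the negative log-likelihood at the true parameter is at least $N^{-C}I$, while the expected Hessian of the negative log-pseudolikelihood has a diagonal entry, on a true edge, of at most $\exp(-N^c)$.
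\end{corollary}
\begin{proof}
Let $k$ be even, and let $S$ be the sum of $2k$ inputs $t_i$. Let $\cC$ accept if $S=k$ and $z=0$, or if $S=-k$ and $z$ is an integer in $[0,2^{2k})$. Take every $\phi_i=\log2$. Then $t$ has the same law as in the proof of Theorem \ref{thm:crypto}, which gives the first claim.

The diagonal entry of the pseudolikelihood Hessian for $\phi_i$ is
\[
\E\Var(a_i\mid\text{rest})+\E\Var(a_i'\mid\text{rest}).
\]
On $\cG$, each of $a_i,a_i'$ is the product of the other with the five shares of $t_i$. The entry is therefore at most $8\,\Pp(\cG^c)\le8e^{-|\cC|}$, and $N\le\mathrm{poly}(|\cC|)$.
\end{proof}

\section{Conclusion}

We have shown that bounded degree, bounded weights and a bounded condition number do not make the mixed model efficiently learnable, although they suffice for both of its special cases. Up to the boundary of diagonal dominance, node-wise regression recovers every graph in polynomial time. Beyond it, there are graphs that the likelihood identifies and that no efficient substitute for the likelihood can recover, unless $\mathrm{NP}=\mathrm{RP}$.

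The hardness results are worst-case statements, and their degree and weight bounds are large constants that depend on $b$. The positive result is stated for binary discrete variables. We do not know whether hardness holds for small degrees, or when the Fisher information is bounded below by a constant.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:nodewise}}\label{app:nodewise}

Fix a node, and let $w^\star$ be its true regression coefficients. For a continuous node these are $(\alpha_s,-\beta_{st},\rho_{sj})/\beta_{ss}$. For a spin they satisfy $\E[y_j\mid z]=\tanh\ip{w^\star}z$. In both cases $w^\star$ is feasible and minimizes the expected loss. Its entries have absolute value at least $\kappa/2$ on neighbors and vanish on non-neighbors.

\emph{Uniform convergence.} Every variable has sub-Gaussian norm at most $C\Gamma$. We claim that for $n\ge\log N$, with probability at least $1-N^{-2}$, the sample loss and the expected loss differ by at most
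\begin{equation}\label{eq:unif}
C\Gamma^2\sqrt{\log N/n}
\end{equation}
throughout the feasible ball. For the squared loss, this follows from Bernstein's inequality applied to each second moment. The logistic loss is $2$-Lipschitz in $\ip wz$ and vanishes at $w=0$. Let $Z$ be its largest deviation. Symmetrization and contraction \cite[Theorem 4.12]{lt} give, for independent random signs $\epsilon_i$ and $\lambda>0$,
\[
\E e^{\lambda Z}\le\E\exp\Big(C\lambda\Big\|\frac1n\sum_i\epsilon_iz^{(i)}\Big\|_\infty\Big)\le2N\exp(C\lambda^2\Gamma^2/n).
\]
Markov's inequality gives \eqref{eq:unif}.

\emph{Excess loss.} Suppose that $w$ and $w^\star$ differ by at least $\kappa/4$ in a coordinate other than the intercept. Let $g=\ip{w-w^\star}z$, and condition on all variables except the one in that coordinate.

If that variable is Gaussian, its conditional variance is at least $1/2$, so $|g|\ge\kappa/16$ with probability at least $1/2$. If it is a spin with local field $\xi$, then one of its two values gives $|g|\ge\kappa/4$, and each value has conditional probability at least $e^{-2|\xi|}/2$. Since $\E|\xi|\le C\Gamma$, Jensen's inequality shows that in either case
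\[
\Pp(|g|\ge\kappa/16)\ge e^{-C_2\Gamma}
\]
for a constant $C_2$.

The excess squared loss is $\E g^2\ge e^{-C\Gamma}$. The second derivative of $\log\cosh$ at $v$ is at least $e^{-2|v|}$, so the excess logistic loss is at least
\[
c\,\E\big[e^{-2|\ip{w^\star}z|}\min(g^2,1)\big].
\]
Given the spins, $\ip{w^\star}z$ is Gaussian, with mean at most $C\Gamma$ in absolute value and variance at most $C$. For a large enough constant $C_3$, it follows that $\Pp(|\ip{w^\star}z|>C_3\Gamma)\le\frac12e^{-C_2\Gamma}$. Thus the excess logistic loss is also at least $e^{-C\Gamma}$.

If the constant in the theorem is large enough, this excess is greater than twice \eqref{eq:unif} plus the optimization error. Every estimated edge coefficient then differs from the true one by less than $\kappa/4$. A union bound over the nodes and Lemma \ref{lem:gamma} complete the proof. \qed

\subsection{Proof of Lemma \ref{lem:nondeg}}\label{app:nondeg}

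All $L^2$ norms are taken under the law in the lemma. Under this law, the conditional distribution given the hubs is that of the model. So \eqref{eq:moment} and property 4 of Lemma \ref{lem:sim} apply.

\emph{Step 1: polynomials in the hubs.} Let $g$ be a multilinear polynomial of degree at most two in the hubs. Substitute $a_i'=a_it_i$ and write
\[
g=\sum_\chi\chi\,g_\chi(t),
\]
where $\chi$ ranges over monomials of degree at most two in the $a_i$ and the shares. Each wire has five shares, so given $(t,z)$ any four of these variables are independent and uniform. The $\chi$ are therefore conditionally orthonormal, and $\E g^2=\sum_\chi\E g_\chi(t)^2$.

The constant term of $g$ and its terms $a_ia_i'$ make up $g_1$. Every other coefficient of $g$ is a coefficient of some $g_\chi$ with $\chi\ne1$, and each such $g_\chi$ is multilinear in at most two of the $t_i$. By the assumption on $\pi$, $\E g_\chi^2$ is at least half the sum of the squared coefficients of $g_\chi$. Hence all coefficients of $g$, other than the constant and those of the probes, are at most $\sqrt2\|g\|_2$.

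\emph{Step 2: affine functions of the spins.} If $g$ is multilinear in the spins and $\sigma$ is a non-hub spin, then property 4 gives
\begin{equation}\label{eq:partial}
\|g\|_2^2\ge\E\Var(g\mid\text{other spins})\ge c\,\|\partial g/\partial\sigma\|_2^2.
\end{equation}
Now let $g$ be affine. By \eqref{eq:partial}, the coefficients of the non-hub spins are at most $C\|g\|_2$. Deleting these terms leaves a function of norm at most $CN\|g\|_2$. Step 1 bounds its hub coefficients, and deleting those terms bounds the constant. Thus every coefficient of an affine $g$ is at most $N^C\|g\|_2$.

\emph{Step 3: all sufficient statistics.} Call a quantity \emph{small} if it is at most $N^C\varsigma$. By \eqref{eq:moment}, deleting terms with small coefficients from a function of small norm leaves a function of small norm. We will do this four times. Write
\[
g=\ip uT-\E\ip uT=x^TUx+l(y)^Tx+g_0(y),
\]
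with $U$ symmetric and $l$ affine. Given the spins, $x$ is Gaussian with covariance $B^{-1}\succeq I/2$, so
\[
\Var(g\mid y)\ge2\|B^{-1/2}UB^{-1/2}\|_F^2\ge\tfrac12\|U\|_F^2.
\]
Hence the entries of $U$ are small, and we delete the quadratic term.

The conditional variance of what remains is at least $\frac12\sum_sl_s(y)^2$. So each $l_s$ has small norm, and by Step 2 it has small coefficients. We delete $l(y)^Tx$, which leaves $g_0$ with small norm.

For each non-hub spin $\sigma$, the affine function $\partial g_0/\partial\sigma$ has small norm by \eqref{eq:partial}, and hence small coefficients by Step 2. We delete all terms that contain a non-hub spin.

By Step 1, the remaining coefficients are small, except for the constant and those of the probes. After we delete the terms with small coefficients, what is left is a constant plus $\sum_iu_it_i$, and it has small norm. This proves both claims. \qed

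\end{document}
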